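# Learning Joint Interventional Effects from Single-Variable Interventions under Shared Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Kekić, Garrido Mejia and Schölkopf (2025) showed that observational data and single-variable interventions identify the effect of a joint intervention when the outcome is additive and each action has its own independent confounder. We replace these assumptions by a necessary and sufficient condition. A model class is described by the graph among the actions and by the observed and hidden variables that may modify each action's effect. The joint effect is identifiable exactly when this description contains no *conflict*, a property that can be read off the graph. The identifiable classes allow shared confounders, interactions of any order and arbitrarily confounded outcome noise, for discrete and continuous actions. In two settings we also determine exactly which larger experiments overcome a conflict. For additive outcomes and fully connected actions, the required experiment size is a clique number.

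## 1 Introduction

Many decisions set several variables at once, while most experiments vary only one. Think of a hospital that chooses a drug, then a rehabilitation plan, and then a follow-up schedule. Each choice has been tested in its own trial, with the other two left to the physicians. Unrecorded traits such as frailty influence several of the choices, and also how much a patient gains from them. *Do the three trials, together with routine records, determine the effect of prescribing all three treatments?*

This is a case of the Intervention Generalization Problem (Bravo-Hermsdorff et al., 2023), and without assumptions the answer is no. Two positive answers are known. Saengkyongam and Silva (2020) allow shared confounding, but no hidden variable may modify the effect of an action. Kekić et al. (2025) allow such modification, but the actions may neither interact nor share a confounder. The hospital fits neither model. Kekić et al. leave more general confounding structures, and the search for minimal assumptions, as open problems. *Which combinations of confounding and effect modification can single-variable interventions overcome?*

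We find that there are exactly two obstructions. The hidden modifiers of an action may be tied to an earlier action that interacts with it. Or they may be tied to both ends of an edge that leads to its contribution to the outcome.

The paper makes three contributions.

1. An exact criterion for identifiability from single-variable interventions, with a constructive proof (Theorem 1). Both earlier model classes satisfy it.
2. For fully connected actions, an exact description of the larger experiments needed when the criterion fails (Theorem 2).
3. For unrestricted confounding, an exact polynomial-time test covering every action graph, interaction structure and family of experiments (Theorem 3).

## 2 Problem Statement

### 2.1 Background and Notation

We work with structural causal models (Pearl, 2009) whose exogenous variables may be dependent. Let $[k]=\{1,\dots,k\}$, and let $\mathcal G$ be a directed acyclic graph on $[K]$, numbered in topological order. We write $\mathrm{pa}(W)$ for the set of all parents of elements of $W$, and $\mathrm{An}(W)$ for $W$ together with its ancestors. A set is *ancestral* if $\mathrm{An}(W)=W$. Subscripts that are sets select subvectors.

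### 2.2 Setting

The actions $A=(A_1,\dots,A_K)$ follow

$$A_k:=g_k(A_{\mathrm{pa}(k)},N_k),$$

where $N_k$ collects *all* hidden causes of $A_k$. The real outcome $Y$ is a function of $A$ and of exogenous variables, which may depend on $N=(N_1,\dots,N_K)$.

In *regime* $S\subseteq[K]$, each $A_j$ with $j\in S$ is replaced by an independent draw from a known distribution $\nu_j$. Put $\nu=\bigotimes_j\nu_j$. We write $\mathbb E^S$ for expectations in regime $S$, and $p^S$ for densities of the actions with respect to $\nu$. In superscripts we abbreviate $\{k\}$ to $k$.

A *design* $\mathcal S$ is a family of regimes for which the law of $(A,Y)$ is given. The *single-variable design* is $\{\emptyset,\{1\},\dots,\{K\}\}$. The target is the joint interventional effect

$$\tau(a)=\mathbb E[Y\mid \mathrm{do}(a_1,\dots,a_K)].$$

**Identifiability.** We call $\tau$ identifiable from $\mathcal S$ in a model class if any two members with the same action spaces, the same $\nu$ and the same laws on $\mathcal S$ have the same $\tau$, $\nu$-almost everywhere. Our classes allow arbitrary action spaces. All our counterexamples are binary.

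## 3 Related Work

Nonparametric identification from observational data and from arbitrary experiments is well understood (Tian and Pearl, 2002; Lee et al., 2019; Kivva et al., 2022). Jung et al. (2023) study the combination of marginal experiments in that setting. These methods do not identify $\tau$ from smaller experiments when every action is a confounded parent of $Y$. Bravo-Hermsdorff et al. (2023) combine regimes through a factorization of the densities, and our Theorem 3 is similar in spirit. The reverse problem, from joint to single effects, is treated by Jeunen et al. (2022) and Elahi et al. (2024).

The closest result is Theorem 1 of Kekić et al. (2025). It identifies $\tau$ from the single-variable design in the model

$$Y:=\sum_k f_k(A_k,C_k)+U,\qquad A_k:=g_k(A_{\mathrm{pa}(k)},C_k,V_k),\tag{1}$$

where all of the $C_k$, the $V_k$ and $U$ are independent. Their Corollary 1 lets a block of actions share confounders, at the price of a joint experiment on that block. Saengkyongam and Silva (2020) identify $\tau$ when every equation has additive noise and the noise is jointly Gaussian.

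We build on several known ideas. The decomposition (2) and the backward recursion follow structural nested models (Robins, 1994). Contrasting two regimes given the earlier actions appears in Saengkyongam and Silva (2020). Lemmas 1 and 2 adapt the c-component calculus of Tian and Pearl (2002), and our edge condition echoes their condition on the children of a treatment. Lemma 3 is a form of the g-formula (Robins, 1986). Restrictions on hidden effect modifiers are used for instrumental variables by Wang and Tchetgen Tchetgen (2018), and unit-level additivity is used for mediation by Imai et al. (2013). Our counterexamples use response functions (Balke and Pearl, 1994) and product perturbations like those of Evans (2018).

## 4 Non-Identifiability under Shared Confounding

Additivity and full support do not suffice once two actions share a confounder.

**Example 1.** Let $D_0,D_1,D_2$ be uniform on $\{\pm1\}$ and $Z$ uniform on $\{1,2,3,4\}$, all independent and hidden. Let $A_1:=D_0$. Let $A_2:=D_1$ if $A_1=D_0$, and $A_2:=D_2$ otherwise. Define two models by $Y:=\pm Y_0$, where

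$$Y_0=\mathbb 1\{Z\le2\}\,A_2D_0D_2+\mathbb 1\{Z=3\}\,A_1-\mathbb 1\{Z=4\}\,D_0 .$$

Both are additive in the actions.

In the regimes $\emptyset$ and $\{2\}$, the variable $D_2$ is independent of $(A,D_0)$ and $A_1=D_0$. Hence $Y_0$ has conditional mean zero given $A$. In regime $\{1\}$ the three terms have conditional means $-a_1/4$, $a_1/4$ and $0$. So in all three regimes, and in both models, $Y$ is a fair sign independent of $A$. Yet $\tau(a)=\pm a_1/4$, and the two models recommend opposite actions.

## 5 Assumptions

**Assumption 1 (Positivity).** In every regime, $A$ has a strictly positive density with respect to $\nu$, and each summand of the outcome mechanism is integrable.

This is the density form of the common-support assumption of Kekić et al.

**Definition 1 (Pattern).** A *pattern* specifies two sets for each action $k$.

- A set $I_k\subseteq[k-1]$ of *interacting actions*. These determine the *history* $H_k$, defined recursively as the smallest set that contains $\mathrm{pa}(k)\cup I_k$ and contains $H_j$ whenever it contains $j$. Put $\bar H_k=H_k\cup\{k\}$.
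- A set $R_k\subseteq\bar H_k$ of *tied actions*.

**Assumption 2 (Outcome Mechanism).** The outcome is

$$Y:=U+\sum_{k=1}^K Y_k,\qquad Y_k=f_k(A_k,A_{I_k},C_k),\qquad \int f_k(a_k,\cdot,\cdot)\,d\nu_k(a_k)=0,\tag{2}$$

where $U$ and the *hidden modifiers* $C_k$ are exogenous, and

$$(C_k,N_{R_k})\ \perp\!\!\!\perp\ N_{\bar H_k\setminus R_k}\qquad\text{for every }k.\tag{3}$$

No other independence is assumed. In particular, $U$ may depend on all other exogenous variables.

Assumption 2 restricts the model only through the choice of pattern. Any bounded mechanism $f$ has the form (2) with $I_k=[k-1]$: take $U=\int f\,d\nu$ and $f_k=\int f\,d\nu_{>k}-\int f\,d\nu_{\ge k}$. Likewise, (3) is vacuous when $R_k=\bar H_k$. Additive outcomes are the case $I_k=\emptyset$. Centering costs nothing there, since $\int f_k\,d\nu_k$ can be moved into $U$.

## 6 Theoretical Results

### 6.1 Identifiability from Single-Variable Interventions

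**Definition 2 (Conflict).** A pattern has a *conflict* if, for some $k$, one of the following holds:

- **(I)** $R_k\cap I_k\neq\emptyset$;
- **(E)** $\mathcal G$ has an edge $j\to x$ with $j,x\in R_k$ and $x\in\mathrm{An}(I_k\cup\{k\})$.

For additive outcomes, a conflict is simply an edge inside some $R_k$.

**Theorem 1 (Identifiability).** *Fix a graph and a pattern, and consider all models that satisfy Assumptions 1 and 2.*

*(a) If there is no conflict, $\tau$ is identifiable from the single-variable design. This remains true when the conflict-free sets $R_k$ are unknown, provided it is known for each $k$ whether $k\in R_k$.*

*(b) If there is a conflict, $\tau$ is not identifiable. There are then two models with binary actions and outcome that agree on the single-variable design, and whose joint effects are nonconstant and negatives of each other.*

*Proof sketch.* Compare experiment $k$ with the observational regime, given the history:

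$$\Delta_k=\mathbb E^k[Y\mid A_{\bar H_k}]-\mathbb E^\emptyset[Y\mid A_{H_k}].\tag{4}$$

This removes $U$ and every term that $A_k$ does not influence. What remains is the contribution of $Y_k$, mixed with the response of later terms $Y_l$ to the intervention.

We proceed from $k=K$ down to $k=1$. In the absence of conflicts, what has already been learned about $Y_l$ can be transferred to regime $k$ and subtracted. This isolates $Y_k$, and a g-formula then removes its remaining confounding bias.

If there is a conflict, an intervention on some $A_j$ changes $Y_k$ in a way that no other available regime reveals. We cancel that change with a direct effect of $A_j$. Appendix A gives the full proof. ∎

Model (1) has $N_k=(C_k,V_k)$, $I_k=\emptyset$ and $R_k=\{k\}$. There is no conflict, so we recover the identifiability theorem of Kekić et al. The pattern stays conflict-free with $I_k=[k-1]$, so each term may also depend on all earlier actions.

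A model $Y=f(A)+U$ has constant $C_k$ and $R_k=\emptyset$, whatever the confounding. Subject to Assumption 1, this covers the class of Saengkyongam and Silva.

A new identification formula is needed for the larger class. That of Kekić et al. amounts to $\sum_k\mathbb E^k[Y\mid a]-(K-1)\mathbb E^\emptyset[Y\mid a]$. Take independent fair signs $A_1:=N_1$ and $A_2:=N_2$, and let $Y:=U=N_1N_2$. This model is conflict-free and has $\tau=0$, but their expression equals $-a_1a_2$.

### 6.2 Shared Confounders in Additive Models

**Corollary 1.** *Consider the equations (1) under Assumption 1, with dependent exogenous variables.*

*(a) Suppose each $(C_k,V_k)$ is independent of the collection of pairs $(C_j,V_j)$ of the strict ancestors $j$ of $k$. Then $\tau$ is identifiable from the single-variable design.*

*(b) Suppose the actions are partitioned into blocks, with $C_k=C_B$ for all $k$ in block $B$, and that the $C_B$, the $V_k$ and $U$ are independent. Then $\tau$ is identifiable from the single-variable design if and only if no block contains an edge of $\mathcal G$.*

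The proof is in Appendix B. Part (a) covers every latent variable model whose graph on the actions is ancestral in the sense of Richardson and Spirtes (2002).

To illustrate (b), take a chain $1\to\dots\to K$ in which one confounder acts on all odd actions and another on all even ones. Corollary 1 of Kekić et al. calls for experiments on about $K/2$ variables at once. Single-variable experiments suffice.

### 6.3 Larger Experiments for Fully Connected Actions

Now let $\mathcal G$ be the complete DAG and let $k\in R_k$ for all $k$, as in Kekić et al. The pattern is then conflict-free only if every $R_k$ equals $\{k\}$. We determine what is needed for all other such patterns.

**Definition 3 (Critical Set).** For $t\in[K]$, a set $X\subseteq[K]$ is *$t$-critical* if

$$X\cap[t-1]\subseteq I_t\cap R_t\quad\text{and}\quad X\cap[l]\subseteq R_l\ \text{ for every } l\in X\text{ with }l>t.$$

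It is *critical* if it is $t$-critical for some $t$.

**Theorem 2 (Required Experiments).** *In this setting, and under Assumptions 1 and 2, $\tau$ is identifiable from $\mathcal S$ if $\mathcal S$ contains all critical sets. It is not identifiable if some critical set is contained in no member of $\mathcal S$. Hence a design that is closed under subsets identifies $\tau$ if and only if it contains all critical sets.*

The proof is in Appendix C. For additive outcomes, the critical sets are the cliques of the undirected graph that joins $j<k$ whenever $j\in R_k$. The smallest possible size of the largest experiment, over all identifying designs, is therefore the clique number of this graph.

For instance, suppose the last action shares a separate confounder with each of the others. The graph is a star, so pairs suffice. A partition into independently confounded blocks would have only one block.

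### 6.4 Unrestricted Confounding

Finally, let $\mathcal G$ be arbitrary and let $\mathcal P$ be a nonempty family of subsets of $[K]$. Replace Assumption 2 by

$$Y:=\sum_{P\in\mathcal P}f_P(A_P,C),\tag{5}$$

with an arbitrary joint law of $(C,N)$. Call $W$ *$P$-rooted* if $W\subseteq P\cup\mathrm{pa}(W)$, and *rooted* if this holds for some $P\in\mathcal P$.

**Theorem 3 (Arbitrary Designs).** *Under Assumption 1 and (5), $\tau$ is identifiable from $\mathcal S$ if and only if there are real numbers $\lambda_S$ with*

$$\sum_{S\in\mathcal S:\ S\cap W=\emptyset}\lambda_S=\mathbb 1\{W=\emptyset\}\qquad\text{for all rooted }W.\tag{6}$$

*In that case $\tau(a)=\sum_S\lambda_S\,\mathbb E[Y\mid\mathrm{do}(a_S)]$. The condition can be decided in time polynomial in $K$, $|\mathcal P|$ and $|\mathcal S|$.*

The proof is in Appendix D. As an example, let the outcome be additive and let each action have at most one parent. Every nonempty rooted set is then a directed path, so exactly one of its elements has no parent in it. This verifies (6) for the formula

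$$\tau(a)=\mathbb E^\emptyset[Y]+\sum_k\Big(\mathbb E[Y\mid\mathrm{do}(a_k,a_{\mathrm{pa}(k)})]-\mathbb E[Y\mid\mathrm{do}(a_{\mathrm{pa}(k)})]\Big),$$

which therefore holds under any confounding.

## 7 Discussion and Outlook

Neither additivity nor independence of the confounders is needed to learn joint effects from single-variable interventions. Among the classes described by a pattern, Theorem 1 gives the exact boundary.

This exactness is relative to what a pattern records. Further knowledge, such as independence of $U$ or a detailed latent graph, defines smaller classes, and some of these may be identifiable despite a conflict. Our procedure also uses the graph among the actions, which the formula of Kekić et al. does not need in their model.

Theorems 2 and 3 treat larger designs in two settings. One criterion for every graph, pattern and design remains open. All our results concern population distributions, and we have not studied finite-sample behavior.

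## A Proof of Theorem 1

### A.1 Variable Types and Conventions

All variables take values in standard Borel spaces, and all maps are measurable. Identities between functions of $a$ hold $\nu$-almost everywhere. By Assumption 1, the law of $A$ has the same null sets in all regimes.

Let $\varphi=\varphi(A_J,\Xi)$ be integrable in every regime, where $J\subseteq[K]$ and $\Xi$ is exogenous. For $T\subseteq[K]$, define $q_T[\varphi]$ as the $\nu$-density of the signed measure

$$E\mapsto\mathbb E^{[K]\setminus T}\big[\varphi\,\mathbb 1\{A\in E\}\big].$$

Thus $T$ is the set of actions that are *not* intervened on. Put $q_T=q_T[1]>0$. Then $q_\emptyset=1$ and $q_\emptyset[\varphi](a)=\mathbb E\,\varphi(a_J,\Xi)$.

### A.2 Lemmas

**Lemma 1.**

*(a) $q_T[\varphi]$ depends only on the coordinates in $J\cup T\cup\mathrm{pa}(T)$.*

*(b) If $j\in T$ and $j\notin J\cup\mathrm{pa}(T)$, then $\int q_T[\varphi]\,d\nu_j=q_{T\setminus\{j\}}[\varphi]$.*

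*(c) If $T_1,T_2$ are disjoint and $(\Xi,N_{T_1})\perp\!\!\!\perp N_{T_2}$, then $q_{T_1\cup T_2}[\varphi]=q_{T_1}[\varphi]\,q_{T_2}$.*

*Proof.* (a) Any other coordinate is an independent draw that affects neither $\varphi$ nor the remaining actions.

(b) All children of $j$ are intervened on. Intervening on $j$ as well therefore leaves the law of $(A_{[K]\setminus\{j\}},\varphi)$ unchanged. So $q_T[\varphi]$ and $q_{T\setminus\{j\}}[\varphi]$ have the same integral over $a_j$. By (a), the latter does not depend on $a_j$.

(c) Put $\omega_1=(\Xi,N_{T_1})$ and $\omega_2=N_{T_2}$. In regime $[K]\setminus T_i$, disintegrate the law of $(A_{[m]},\omega_i)$ as $\nu_{[m]}(da)\,\kappa_i^m(a,d\omega_i)$, with a finite kernel $\kappa_i^m$. We claim that in regime $[K]\setminus(T_1\cup T_2)$ the law of $(A_{[m]},\omega_1,\omega_2)$ is

$$\nu_{[m]}(da)\,\kappa_1^m(a,d\omega_1)\,\kappa_2^m(a,d\omega_2).$$

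For $m=0$ this is the assumed independence. If $m+1\notin T_i$, then $\kappa_i^{m+1}=\kappa_i^m$. This settles the induction step when $m+1$ lies in neither set.

If $m+1\in T_1$, uniqueness of disintegration gives, for almost every $a=a_{[m]}$,

$$\kappa_1^m(a,d\omega_1)\,\delta_{g_{m+1}(a,\omega_1)}(da_{m+1})=\nu_{m+1}(da_{m+1})\,\kappa_1^{m+1}(a,a_{m+1},d\omega_1).$$

Multiplying by $\kappa_2^m=\kappa_2^{m+1}$ completes the step. The case $m+1\in T_2$ is symmetric. Finally, take $m=K$ and integrate $\varphi$ over $(\omega_1,\omega_2)$. ∎

The next three lemmas share the following setup:

$$W\text{ is ancestral},\qquad J,R\subseteq W,\qquad(\Xi,N_R)\perp\!\!\!\perp N_{W\setminus R}.\tag{7}$$

Write $e^S(a)=\mathbb E^S[\varphi\mid A_W=a_W]$ and, for $j\in W$, $p_j^S=p^S(a_j\mid a_{W\cap[j-1]})$.

**Lemma 2.** *Under (7), for every regime $S$,*

$$p^S(a_W)=q_{R\setminus S}\;q_{W\setminus(R\cup S)},\qquad e^S=\frac{q_{R\setminus S}[\varphi]}{q_{R\setminus S}}.$$

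*Moreover, $p^S_j=q_{(R\setminus S)\cap[j]}\big/q_{(R\setminus S)\cap[j-1]}$ for $j\in R\setminus S$.*

*Proof.* Interventions outside the ancestral set $W$ do not change the law of $(A_W,\Xi)$. Hence $p^S(a_W)=q_{W\setminus S}$ and $e^S=q_{W\setminus S}[\varphi]/q_{W\setminus S}$. Now apply Lemma 1(c). For the last claim, apply the first to the ancestral sets $W\cap[j]$ and $W\cap[j-1]$, and divide. ∎

**Lemma 3 (Removing the Bias).** *Under (7), if $R\cap J\subseteq S$, then*

$$\mathbb E\,\varphi(a_J,\Xi)=\int e^S\prod_{j\in W\setminus J}p_j^S\,d\nu_j,$$

*where the integrals are taken in decreasing order of $j$.*

*Proof.* Put $T_j=(R\setminus S)\cap[j]$ and $e_j=q_{T_j}[\varphi]/q_{T_j}$. Then $e_K=e^S$, and $e_0$ is the left-hand side.

If $j\in R\setminus S$, then $j\notin J$ and $j$ has no child in $T_j$. Lemmas 1 and 2 give $\int e_jp_j^S\,d\nu_j=e_{j-1}$.

For any other $j$ we have $e_j=e_{j-1}$. If such a $j$ lies in $W\setminus J$, this function is free of $a_j$ by Lemma 1(a), so integrating it against $p_j^S$ changes nothing.

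The factors $p_i^S$ with $i<j$ do not involve $a_j$. The integrations therefore lead from $e_K$ to $e_0$. ∎

**Lemma 4 (Transfer).** *Assume (7), $k\in W$ and $R\cap J=\emptyset$. Assume also that no $j\in R$ with $j\ge k$ has a child in $R$. Then*

$$e^k=\begin{cases}e^\emptyset,&k\notin R,\\[4pt] \displaystyle\int e^\emptyset\,\frac{p^\emptyset(a_W)}{p^k(a_W)}\,d\nu_k,&k\in R.\end{cases}\tag{8}$$

*Suppose two models satisfy these hypotheses with the same $W$ and $J$, and with possibly different sets $R$ and $R'$. If they share $e^\emptyset$, $p^\emptyset$ and $p^k$, then they share $e^k$.*

*Proof.* The first case is immediate from Lemma 2. In the second, the density ratio equals $q_R/q_{R\setminus\{k\}}$. Since $k\notin J\cup\mathrm{pa}(R)$, its denominator is free of $a_k$. By Lemma 1(b), the integral equals $q_{R\setminus\{k\}}[\varphi]/q_{R\setminus\{k\}}=e^k$. In the same way, the ratio itself integrates to one.

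For the last claim, mark the quantities of the second model by primes. We show by downward induction that $e^\emptyset$ is free of $a_j$ for every $j\ge k$ in the symmetric difference $R\triangle R'$.

By symmetry, let $j\in R\setminus R'$, and put $T=\{x\in R'\setminus R:x>j\}$. By induction $e^\emptyset$ is free of $a_T$. The elements of $T$ lie outside $J$ and have no children in $R'$. Integrating the identity $e^\emptyset q'_{R'}=q'_{R'}[\varphi']$ over $a_T$ thus gives

$$e^\emptyset=q'_{R'\setminus T}[\varphi']\,\big/\,q'_{R'\setminus T}.$$

Now $j\notin J\cup R'$. Every child of $j$ in $R'$ lies outside $R$, and hence in $T$. By Lemma 1(a), the right-hand side is free of $a_j$.

If $k\notin R\triangle R'$, both models use the same case of (8). Otherwise $e^\emptyset$ is free of $a_k$, and both cases return $e^\emptyset$. ∎

### A.3 Proof of Part (a)

Put $L_l=\mathrm{An}(I_l\cup\{l\})$. The sets $L_l$, $H_l$ and $\bar H_l$ are ancestral, and $L_l\subseteq\bar H_l$. Define

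$$u_k=\mathbb E^k[Y_k\mid A_{\bar H_k}],\qquad v_k=\mathbb E^\emptyset[Y_k\mid A_{H_k}],$$

viewed as functions of $a$. Steps 1 to 3 show, by downward induction on $k$, that the data determine $u_k$ and $v_k$.

**Step 1: the contrast.** Let $Q$ be $U$, or a term $Y_l$ with $k\notin L_l$. The pair $(Q,A_{H_k})$ is the same function of the exogenous variables in the regimes $\emptyset$ and $\{k\}$. In the latter it is independent of $A_k$. So $Q$ cancels in (4), and

$$\Delta_k=u_k-v_k+\sum_{l>k:\ k\in L_l}\Big(\mathbb E^k[Y_l\mid A_{\bar H_k}]-\mathbb E^\emptyset[Y_l\mid A_{H_k}]\Big).\tag{9}$$

**Step 2: the later terms.** Fix an index $l$ in this sum. Then $k\in H_l$, so $H_k\subseteq H_l$. We choose the setup (7) in one of two ways, with $R=R_l\cap W$ in both.

- If $l\notin R_l$, take $W=L_l\cup H_k$, $J=I_l\cup\{l\}$, $\Xi=C_l$ and $\varphi=Y_l$. Lemma 2 on $\bar H_l$ gives $\mathbb E^\emptyset[Y_l\mid A_{\bar H_l}]=u_l$. Hence $e^\emptyset=\mathbb E^\emptyset[u_l(A)\mid A_W]$.
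- If $l\in R_l$, take $W=(L_l\cup H_k)\setminus\{l\}$, $J=I_l\cup\mathrm{pa}(l)$, $\Xi=(C_l,N_l)$ and
$$\varphi=f_l\big(g_l(A_{\mathrm{pa}(l)},N_l),A_{I_l},C_l\big).\tag{10}$$
In any regime $S$ this is the value of $Y_l$ in regime $S\setminus\{l\}$. So it is integrable, and it equals $Y_l$ in the regimes $\emptyset$ and $\{k\}$. Hence $e^\emptyset=\mathbb E^\emptyset[v_l(A)\mid A_W]$.

In both cases (7) follows from (3), and $e^\emptyset$ is determined by induction.

We check the other hypotheses of Lemma 4. An element of $R\cap I_l$ would be a conflict of type (I). In the second case, an element of $R\cap\mathrm{pa}(l)$ would be a conflict of type (E). Thus $R\cap J=\emptyset$. Next, suppose $j\to x$ is an edge inside $R$ with $j\ge k$. Then $x>k$, so $x\notin H_k$ and $x\in L_l$. This would again be a conflict of type (E).

Lemma 4 therefore determines $e^k$, without knowledge of $R$. Since $\bar H_k\subseteq W$, the $l$-th summand of (9) equals

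$$\mathbb E^k[e^k(A)\mid A_{\bar H_k}]-\mathbb E^\emptyset[e^\emptyset(A)\mid A_{H_k}],$$

and so it is determined too.

**Step 3: separating $u_k$ and $v_k$.** By (9), the difference $u_k-v_k$ is now determined. In regime $\{k\}$ the action $A_k$ is independent of $(A_{H_k},C_k)$. The centering in (2) thus gives $\int u_k\,d\nu_k=0$. Since $v_k$ is free of $a_k$,

$$v_k=-\int(u_k-v_k)\,d\nu_k .$$

This determines both functions and completes the induction.

**Step 4: the joint effect.** Apply Lemma 3 with $W=\bar H_k$, $J=I_k\cup\{k\}$, $R=R_k$, $S=\{k\}$ and $\varphi=Y_k$. Its hypothesis holds because $R_k\cap I_k=\emptyset$. We obtain

$$m_k(a):=\mathbb E f_k(a_k,a_{I_k},C_k)=\int u_k\prod_{j\in H_k\setminus I_k}p^k(a_j\mid a_{H_k\cap[j-1]})\,d\nu_j .$$

Finally, $\mathbb EU=\mathbb E^\emptyset Y-\sum_k\mathbb E^\emptyset v_k(A)$, so

$$\tau(a)=\mathbb E^\emptyset Y+\sum_k\big(m_k(a)-\mathbb E^\emptyset v_k(A)\big).\tag{11}$$

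The only knowledge of the sets $R_l$ that was needed is whether $l\in R_l$. ∎

### A.4 Table Models

All the remaining counterexamples use one construction. The actions take values in $\{\pm1\}$, and $\nu$ is uniform. For each $w$ choose $\pi(w)\subseteq\mathrm{pa}(w)$. Let $N_w$ be a table of signs $N_w(b)$, indexed by $b\in\{\pm1\}^{\pi(w)}$, and set

$$A_w:=N_w(A_{\pi(w)}).$$

All entries of all tables are independent, with means $\mu_w(b)\in(-1,1)$. If $\pi(w)=\emptyset$, then $N_w$ is a single sign. Put $\varepsilon_w(a)=a_w-\mu_w(a_{\pi(w)})$, which is never zero.

In regime $S$, the event $\{A=a\}$ has positive probability. Conditioning on it fixes the entry $N_w(a_{\pi(w)})=a_w$ for each $w\notin S$. All other entries keep their independent laws.

For a function $F(a,N)$, call $\mathbb E^S[F(A,N)\mid A=a]$ its *profile*. This is a function of $(S,a)$. We write $s_j=\mathbb 1\{j\in S\}$.

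**Lemma 5.** *Let $P,W\subseteq[K]$ and $B=P\cup\bigcup_{w\in W}\pi(w)$. For any function $h(a_B)$ there is a function $F(a_P,N_W)$ with profile*

$$h(a_B)\prod_{w\in W\setminus B}\varepsilon_w(a)\prod_{w\in W}(1-s_w).$$

*Proof.* Put $\tilde h=h/\prod_{w\in W\cap B}\varepsilon_w$, which is a function of $a_B$. Define

$$F=\sum_{b\in\{\pm1\}^B:\ b_P=a_P}\tilde h(b)\prod_{w\in W}\big(N_w(b_{\pi(w)})-\mu_w(b_{\pi(w)})\big).$$

A product has conditional mean zero unless all its entries are fixed by the conditioning. That happens exactly when $W\cap S=\emptyset$ and $b=a_B$. The product then equals $\prod_{w\in W}\varepsilon_w(a)$. ∎

Call $F$ *admissible* for a pattern if

$$F=F_0(N)+\sum_k a_k\,F_k\big(a_{I_k},N_{R_k},N_{[K]\setminus\bar H_k}\big).$$

Call it admissible for (5) if it is a sum of functions of $(a_P,N)$ with $P\in\mathcal P$.

**Lemma 6.** *Suppose the profile of an admissible $F$ vanishes for all $S\in\mathcal S$ and equals $\theta(a)\not\equiv0$ for $S=[K]$. Then the class contains two binary models with the same laws on $\mathcal S$ and with joint effects $\pm\theta/c$, for some $c>0$.*

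*Proof.* Expand each summand of $F$ in multilinear monomials of the signs on which it depends. This gives $F=\sum_ic_i\sigma_i$, where $c_i>0$ and each $\sigma_i$ is a signed monomial belonging to one summand. Let $c=\sum_ic_i$, and let $Z$ be an independent hidden index with $\mathbb P(Z=i)=c_i/c$. Define the two models by

$$Y:=\pm\sum_i\mathbb 1\{Z=i\}\,\sigma_i(A,N).$$

For a pattern, group the monomials by summand. This gives (2) with $C_k=(Z,N_{R_k},N_{[K]\setminus\bar H_k})$. Each $f_k$ is a multiple of $a_k$ and hence centered, and (3) holds because the tables are independent. For (5), take $C=(Z,N)$.

In both models $Y\in\{\pm1\}$, so its conditional law given $A$ is fixed by its conditional mean. That mean is $\pm1/c$ times the profile of $F$. The law of $A$ is the same in the two models in every regime, and the claim follows. ∎

### A.5 Proof of Part (b)

**Conflict (I).** Let $j\in I_k\cap R_k$. Take all $\pi(w)$ empty and all means zero, and let

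$$F=(a_j-N_j)(a_k-N_k)=a_k(a_j-N_j)-a_jN_k+N_jN_k .$$

This is admissible, because $j\in I_k\cap R_k$ and $k\notin\bar H_j$. Its profile is $s_js_ka_ja_k$, so Lemma 6 applies.

**Conflict (E).** Choose a directed path

$$j=x_0\to x_1=x\to\dots\to x_m\in I_k\cup\{k\},\qquad m\ge1.$$

Put $\pi(x_r)=\{x_{r-1}\}$ for $r\ge1$, and let all other $\pi(w)$ be empty. Put $\mu_{x_r}(b)=b/2$ for $r\ge2$. If $x_m\neq k$, then $k$ is not on the path, and we put $\mu_k=1/2$. All other means are zero.

Let $\Theta=-2N_jN_x(-N_j)$. The entry $N_x(-N_j)$ is fixed by the conditioning only if $x\notin S$ and $N_j=-a_j$. The latter event has conditional probability $s_j/2$. Hence $\Theta$ has profile $s_j(1-s_x)\,a_ja_x$.

For $2\le r\le m$, apply Lemma 5 with $P=\emptyset$ and $h=a_ja_x$, once to $W=\{x_1,\dots,x_r\}$ and once to $W\cup\{j\}$. In both cases $B=\{x_0,\dots,x_{r-1}\}$. The difference of the two functions is a function $U_r(N)$ with profile

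$$s_j\prod_{i=1}^r(1-s_{x_i})\cdot a_ja_x\big(a_{x_r}-\tfrac12a_{x_{r-1}}\big).$$

Now put

$$\Gamma=2^{1-m}(a_j-N_j)+\sum_{r=2}^m2^{r-m}U_r .$$

The profile of $\Gamma$ is zero if $j\notin S$. For $S=\{j\}$ it telescopes to $a_ja_xa_{x_m}$. For $S=[K]$ it is $2^{1-m}a_j$. Define

$$F=\begin{cases}a_k\Theta-\Gamma,&x_m=k,\\ a_ka_{x_m}\Theta-N_k\Gamma,&x_m\in I_k.\end{cases}$$

The first term is admissible because $j,x\in R_k$. The second is a function of $N$ plus a multiple of $a_j$ or of $a_jN_k$. It is admissible because $k\notin\bar H_j$.

When $x_m\in I_k$, the sign $N_k$ is conditionally independent of $\Gamma$, and it equals $a_k$ if $k\notin S$. So in either case both terms of $F$ have profile zero when $j\notin S$, and their profiles cancel when $S=\{j\}$. For $S=[K]$ the profile is $-2^{1-m}a_j$ in the first case and $-2^{-m}a_j$ in the second. Lemma 6 finishes the proof. ∎

## B Proof of Corollary 1

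Take $N_k=(C_k,V_k)$ and $I_k=\emptyset$, so that $H_k$ is the set of strict ancestors of $k$.

In (a), condition (3) holds with $R_k=\{k\}$. In (b), it holds with $R_k=B\cap\bar H_k$, where $B$ is the block of $k$. If no block contains an edge, there is no conflict. Theorem 1(a) gives both positive claims.

If a block $B$ contains an edge, place Example 1 on that edge, with $C_B=(D_0,D_1,D_2,Z)$ and $U=0$. Let all other actions be independent fair signs with no effect. ∎

## C Proof of Theorem 2

**Sufficiency.** For $S\subseteq[k-1]$ define

$$u_k^S=\mathbb E^{S\cup\{k\}}[Y_k\mid A_{[k]}],\qquad v_k^S=\mathbb E^S[Y_k\mid A_{[k-1]}].$$

Lemma 2, applied to the function (10) on $W=[l-1]$, shows that $v_l^S=v_l^{S\cap R_l}$. Write $S'=S\cup\{k\}$. As in Step 1 of Appendix A.3, $U$ and the terms $Y_l$ with $l<k$ cancel between the regimes $S'$ and $S$. Therefore

$$\begin{aligned}&\mathbb E^{S'}[Y\mid A_{[k]}]-\mathbb E^S[Y\mid A_{[k-1]}]\\&\quad=u_k^S-v_k^S+\sum_{l>k}\Big(\mathbb E^{S'}\big[v_l^{S'\cap R_l}(A)\mid A_{[k]}\big]-\mathbb E^S\big[v_l^{S\cap R_l}(A)\mid A_{[k-1]}\big]\Big).\end{aligned}\tag{12}$$

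Fix $t$, and note that subsets of $t$-critical sets are $t$-critical. We claim that $u_k^S$ and $v_k^S$ are determined for every $k\ge t$ and every $t$-critical $S\subseteq R_k\setminus\{k\}$. We use downward induction on $k$.

The set $S'$ is $t$-critical. For $k=t$ this is immediate, and for $k>t$ it holds because $S'\subseteq R_k$. So both regimes in (12) belong to the design. For $l>k$, the sets $S'\cap R_l$ and $S\cap R_l$ are $t$-critical subsets of $R_l\setminus\{l\}$, so the sum is determined by induction. Hence $u_k^S-v_k^S$ is determined, and centering separates the two functions as in Step 3. This proves the claim.

Now take $k=t$. The choice $S=\emptyset$ gives $v_t$. The choice $S=I_t\cap R_t$ gives $u_t^S$. Lemma 3, with $W=[t]$, $J=I_t\cup\{t\}$, $R=R_t$ and the regime $S\cup\{t\}$, turns this into $m_t$. Since $t$ was arbitrary, (11) determines $\tau$.

**Necessity.** Let $X$ be $t$-critical and contained in no member of $\mathcal S$. Use the table model with $\pi(w)=[w-1]$ and zero means, so that $\varepsilon_w=a_w$. Put

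$$X_0=X\cap[t-1],\qquad h_0=\prod_{j\in X_0}a_j,\qquad\theta=a_th_0 .$$

Write $s_T=\prod_{j\in T}s_j$. We use the expansion

$$s_T=\sum_{W\subseteq T}(-1)^{|W|}\prod_{w\in W}(1-s_w).$$

The profiles of admissible functions form a vector space. By this expansion and Lemma 5, the space contains the following.

1. $\theta s_{X_0}$. Apply Lemma 5 with $P=X_0$ and $h=h_0$ to each $W\subseteq X_0$, and multiply the result by $a_t$. This is admissible because $X_0\subseteq I_t\cap R_t$.
2. $\theta s_{X_0}(1-s_t)$. Apply Lemma 5 with $P=\emptyset$ and $h=h_0$ to the sets $W\cup\{t\}$ with $W\subseteq X_0$. Here $B=[t-1]$, and the results are functions of $N$ alone.
3. $\theta s_T(1-s_l)$, for $l\in X$ with $l>t$ and $T=X\cap[l-1]$. Apply Lemma 5 with $P=\emptyset$ and $h=\theta$ to the sets $W\cup\{l\}$ with $W\subseteq T$. Here $B=[l-1]$. Multiply by $a_l$, which cancels the factor $\varepsilon_l=a_l$. This is admissible because $T\cup\{l\}\subseteq R_l$.

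Start from the first profile. Subtract the second if $t\in X$, and then subtract those of the third kind in increasing order of $l$. The result is $\theta s_X$. It vanishes on $\mathcal S$ and equals $\theta$ for $S=[K]$, so Lemma 6 applies. ∎

## D Proof of Theorem 3

**Reformulation.** Fix $P\in\mathcal P$. Unions of $P$-rooted sets are $P$-rooted, so there is a largest $P$-rooted set $D_P(S)$ disjoint from $S$. It consists of the vertices with a directed path to $P$, possibly of length zero, that avoids $S$. For a $P$-rooted set $D$, put

$$\Lambda_P(D)=\sum_{S\in\mathcal S:\ D_P(S)=D}\lambda_S .$$

For a $P$-rooted $W$, the left-hand side of (6) equals $\sum_{D\supseteq W}\Lambda_P(D)$. By downward induction on $W$, condition (6) is thus equivalent to

$$\Lambda_P(D)=\mathbb 1\{D=\emptyset\}\qquad\text{for all }P\in\mathcal P\text{ and all }P\text{-rooted }D.\tag{13}$$

At most $|\mathcal P|(|\mathcal S|+1)$ of these equations are nontrivial. Graph search and Gaussian elimination decide their solvability in polynomial time.

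**Sufficiency.** Fix $a$ and the values of the exogenous variables. Let $Y(a_S)$ be the outcome under $\mathrm{do}(a_S)$, and let $D=D_P(S)$.

By maximality, every element of $(P\cup\mathrm{pa}(D))\setminus D$ lies in $S$, and so is set to its value in $a$. The actions in $D$ follow their own equations. Hence the value of $A_P$ depends on $S$ only through $D$, and it equals $a_P$ when $D=\emptyset$.

Summing $f_P(A_P,C)$ against $\lambda$ and using (13) therefore gives $f_P(a_P,C)$. Summing over $P$ yields $\sum_S\lambda_SY(a_S)=Y(a)$. Taking expectations gives the stated formula.

**Necessity.** Suppose (6) has no solution. By linear duality there are numbers $c_W$, indexed by the rooted sets, with $c_\emptyset\ne0$ and

$$\sum_Wc_W\,\mathbb 1\{W\cap S=\emptyset\}=0\qquad\text{for all }S\in\mathcal S.$$

Use the table model with $\pi=\mathrm{pa}$ and zero means. A $P$-rooted $W$ satisfies $W\subseteq B$ in Lemma 5. Taking $h=1$ gives a function $F_W(a_P,N)$ with profile $\mathbb 1\{W\cap S=\emptyset\}$.

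The admissible function $\sum_Wc_WF_W$ then has profile zero on $\mathcal S$ and profile $c_\emptyset\neq0$ for $S=[K]$. By Lemma 6, $\tau$ is not identifiable. ∎
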